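# How Long Must Control Commands Be Kept Secret from Covert Actuator Attackers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete-event framework of Lin, Zhu and Su, a covert actuator attacker reads the supervisor's commands either at once or never. We study an attacker that notices each command immediately but learns its content only $d$ commands later. The *secrecy period* of a closed-loop system is the least $d$ that defeats every such attacker. We show that it is computable, and we determine the complexity of deciding whether it is finite. For the damage-nonblocking goal this problem is 3EXPTIME-complete, and a finite period is at most triply exponential. For the damage-reachable goal it is EXPSPACE-complete, and a finite period is at most doubly exponential. If the supervisor observes all attackable events, each bound drops by one exponential. In all four cases the number of exponentials is optimal, already for two-state supervisors. When the period is infinite, every known schedule that eventually discloses each command admits a successful attack, however slow the schedule is.

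## 1 Introduction

Covert attacks on supervised discrete-event systems have been studied extensively [1–4]. Lin, Zhu and Su [1] reduce the synthesis of covert actuator attackers to supervisor synthesis, both for attackers that eavesdrop on the control commands and for attackers that do not. These two cases correspond to no secrecy and to everlasting secrecy. Secrecy is often temporary, however, since keys are recovered and logs are released. This raises the question of how long the commands of a given supervisor need to be protected.

We answer this question in the model of [1], measuring time by the number of commands issued. Each entry below gives the complexity of deciding whether some finite period of secrecy suffices, and the worst-case size of the least such period.

| Goal | Supervisor observes all attackable events | General case |
|---|---|---|
| Damage-reachable | PSPACE-complete; exponential | EXPSPACE-complete; doubly exponential |
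| Damage-nonblocking | 2EXPTIME-complete; doubly exponential | 3EXPTIME-complete; triply exponential |

The closest earlier works compare with these results as follows.

1. The existence of a successful attacker of either kind in [1] is decidable in doubly exponential time. For the damage-nonblocking goal, temporary secrecy is therefore provably harder to analyze than both extremes. Delays that are given as part of the model occur in networked attack synthesis [4], and delayed observations are used against passive observers in [5]. Here the attacker is active and the delay is the unknown.

2. Fränzle, Kröger, Winter and Zimmermann [6] decide whether a controller wins a finite game under every delay. For safety, reachability and parity conditions they show that an exponential delay is decisive. Their controller receives the whole state with one common delay. Our attacker receives some information at once, some late and some never, and nonblockingness is not a condition on individual plays. Their exponential bound fails in this setting, even when the monitor is unnecessary. We borrow from delay games [7, 8] the idea of cutting histories into blocks and replacing them by longer blocks of the same type.

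3. Berwanger, Doyen and Soullard [9] study games in which an observer's history is disclosed in bulk, at moments specified by the game. They use nested subset constructions and prove that each observer costs one exponential. A similar phenomenon lies behind our extra exponential. Our problem also requires quantifying over disclosure schedules and preserving nonblockingness when disclosure is postponed.

Section 2 fixes notation and Section 3 describes the system setup. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes.

## 2 Preliminaries

Automata are finite and deterministic, with partial transition functions. A DFA is a complete automaton. The synchronous product is written $\|$.

Relations are composed from left to right, and $I$ is the identity. The image of a set $K$ under a relation $M$ is $KM$. Products involving families of relations are taken elementwise.

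We use two standard facts. Nondeterministic space $s$ is contained in deterministic space $O(s^2)$ (Savitch's theorem). Alternating space $s\ge\log n$ equals deterministic time $2^{O(s)}$ [11].

## 3 System Setup

### 3.1 Basic Ideas

The supervisor issues a command at the start and after each event it observes. The attacker overrides the commands on the attackable events. A monitor halts the system when the supervisor's observation is impossible in the absence of attack. A covert attacker must never be detected without having caused damage.

The attacker knows all models and the disclosure schedule. It sees its own observable events immediately, and it sees immediately that a command has been sent. Only the content of the command arrives late.

**Example 1.** The plant first executes an uncontrollable event $\kappa_0$ or $\kappa_1$, which only the supervisor observes. It may then execute $\mathit{wait}$ up to $r$ times, followed by $g_0$ or $g_1$. These three events are attackable and observed by both parties. The supervisor enables $\mathit{wait}$, disables $g_0$ and $g_1$, and enables a dummy event only after $\kappa_1$. Damage occurs when $g_i$ follows $\kappa_i$.

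A wrong guess is detected and causes no damage. The attacker must therefore wait until it has read the second command, so it succeeds exactly for delays $d\le r$. If waiting is unrestricted, it succeeds for every finite delay, yet it fails if the commands are never disclosed.

### 3.2 Formal Setup

**Plant, Supervisor and Damage Automaton:** An instance consists of a plant $G$, a supervisor $S$ and a damage DFA $H$ over an alphabet $\Sigma$, together with

$$\Sigma_{c,A}\subseteq\Sigma_c\subseteq\Sigma,\qquad \Sigma_{o,A}\subseteq\Sigma_o\subseteq\Sigma .$$

The supervisor controls $\Sigma_c$ and observes $\Sigma_o$. The attacker attacks $\Sigma_{c,A}$ and observes $\Sigma_{o,A}$. In $S$, uncontrollable events are defined at every state, and unobservable events label only self-loops. The command at a state of $S$ is the set of events defined there. Let $\Gamma$ be the set of these commands.

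**Transformed Plant:** Following [1], let

$$P=G\,\|\,BT(S)^A\,\|\,P_{\Sigma_o}(S\|G)\,\|\,H,$$

an automaton over $\Sigma\cup\Gamma$. Its two middle components are as follows.

- $BT(S)^A$ behaves as $S$, but emits the current command at the start and after every observable transition of $S$. Attackable events disabled by $S$ can also occur. They are self-loops if unobservable, and otherwise lead to a dead state $x_{halt}$.
- The monitor $P_{\Sigma_o}(S\|G)$ tracks the set of states of $S\|G$ consistent with the supervisor's observation. It allows all events while this set is nonempty, and no plant event once it is empty.

Let $Z$ be the state set of $P$, with initial state $z_0$, and put $N=|Z|$. A state belongs to $Z_m$ if its $H$-component is marked. It belongs to $\mathbf{BAD}$ if it is outside $Z_m$ and has either the component $x_{halt}$ or an empty monitor component.

The number $N$ is at most exponential in the size of the instance. If $\Sigma_{c,A}\subseteq\Sigma_o$, every execution stays in $L(S\|G)$ until $x_{halt}$ is entered. In that case we omit the monitor, as in [1, Theorem 3], and $N$ is polynomial.

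**Disclosure Schedule:** Events in $\Sigma_{o,A}\cup\Gamma$ are *visible*, and the others are *hidden*. A *schedule* is a nondecreasing map $f:\mathbb N\to\mathbb N$ with $f(k)\le k$. The *view* of a string containing $k$ commands is obtained by erasing the hidden events and replacing all but the first $f(k)$ commands by $\bullet$. The view of a string determines the views of its prefixes.

**Actuator Attacker:** A *decision* is a set $\alpha\subseteq\Sigma_{c,A}$. It *permits* the events in $\alpha$ and all unattackable events, including commands. An *$f$-attacker* $A$ maps views to decisions. It *generates* a string of $L(P)$ if every event of the string is permitted by the decision at the view preceding that event.

We say that $A$ is *$d$-delayed* if $f(k)=\max(k-d,0)$. Delay $0$ gives the eavesdropping attackers of [1]. The non-eavesdropping attackers are $f$-attackers for $f\equiv0$.

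**Definition 1.** An attacker is *covert* if no generated string reaches $\mathbf{BAD}$. It is *damage-reachable* if some generated string reaches $Z_m$. It is *damage-nonblocking* if every generated string has a generated extension that reaches $Z_m$. It is *successful* for one of these two goals if it is covert and meets that goal.

**Definition 2.** The *secrecy period* $d^*$ for a goal is the least $d$ for which no successful $d$-delayed attacker exists. If there is no such $d$, then $d^*=\infty$.

An attacker can ignore information, so success is possible exactly for $d<d^*$.

**Remark 1.** Each fixed delay is covered by the method of [1]. Add a buffer of $d$ commands to $P$, hide each command, and follow it by a visible unattackable event carrying the command issued $d$ places earlier (or $\bullet$). The $d$-delayed attackers are then the partial-observation supervisors of a finite plant. As in [1], the algorithm of [10] decides whether a successful one exists and, if so, gives a finite-state one. This procedure cannot by itself establish that $d^*=\infty$.

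## 4 Synthesis of Delayed Eavesdropping Attackers

### 4.1 Traces and Blocks

For a decision $\alpha$, let $U_\alpha\subseteq Z\times Z$ be reachability by zero or more hidden events permitted by $\alpha$. For a visible event $v$, let $R_{\alpha,v}$ be $U_\alpha$ followed by a $v$-transition. It is empty if $\alpha$ does not permit $v$.

A *trace* is a word $t=(\alpha_1,v_1)\cdots(\alpha_r,v_r)$, and $R_t=R_{\alpha_1,v_1}\cdots R_{\alpha_r,v_r}$. The trace *follows* $A$ if each $\alpha_i$ is the decision of $A$ after $v_1\cdots v_{i-1}$. The visible events of a generated string thus determine its trace. If $t$ follows $A$ and the next decision is $\alpha$, then

$$\{z_0\}R_tU_\alpha\ \text{ is the set of states reached by generated strings with trace } t. \tag{1}$$

The *outline* $\bar t$ is obtained from $t$ by replacing every command by $\bullet$. The *type* of an outline $u$ is

$$\tau(u)=\{R_t\mid \bar t=u\}.$$

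We have $\tau(uu')=\tau(u)\tau(u')$, and the number of types is at most

$$B:=2^{2^{N^2}}.$$

We shall cut traces immediately after certain commands. This gives *completed blocks* $t_1,\dots,t_j$ and a possibly empty *open block* $t_{j+1}$. The open block and the last completed block, if any, are called *recent*.

**Lemma 1.** Let $A$ be $2b$-delayed. Let $t$ follow $A$ and be cut after every $b$-th command. Any trace obtained by changing commands in the recent blocks also follows $A$, with the same next decision.

*Proof.* The trace has fewer than $(j+1)b$ commands, so all disclosed commands lie in its first $j-1$ blocks. No view along the trace is affected. ∎

### 4.2 The Damage-Nonblocking Goal

To a cut trace we attach

$$K=\{z_0\}R_{t_1\cdots t_j},\quad M=R_{t_{j+1}},\quad \mathcal K=\{z_0\}R_{t_1\cdots t_{j-1}}\,\tau(\bar t_j),\quad \mathcal M=\tau(\bar t_{j+1}), \tag{2}$$

with $\mathcal K=\{\{z_0\}\}$ when $j=0$. The families $\mathcal K$ and $\mathcal M$ list the possible values of $K$ and $M$ when the recent commands are unknown. We now describe their evolution by a finite graph.

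A *position* is a triple $p=(\mathcal K,\mathcal M,k)$, where $\mathcal K$ is a family of subsets of $Z$, $\mathcal M$ is a family of relations on $Z$, and $0\le k<B$. The initial position is $(\{\{z_0\}\},\{I\},0)$. A *choice* is a pair $(p,\alpha)$ of a position and a decision. A *node* over this choice is a tuple $(p,\alpha,K,M,z)$ with

$$K\in\mathcal K,\qquad M\in\mathcal M,\qquad z\in KMU_\alpha .$$

Each transition from $z$ to $z'$ permitted by $\alpha$ gives *moves* from this node. A hidden event only replaces $z$ by $z'$. For a visible event $v$, put $M'=MR_{\alpha,v}$ and $\mathcal M'=\mathcal M\,\tau(\overline{(\alpha,v)})$. Put $k'=k+1$ if $v$ is a command, and $k'=k$ otherwise. For every decision $\alpha'$ there is a move to

$$
\begin{cases}
\big((\mathcal K,\mathcal M',k'),\ \alpha',\ K,\ M',\ z'\big) & \text{if } k'<B,\\[2pt]
\big((K\mathcal M',\{I\},0),\ \alpha',\ KM',\ I,\ z'\big) & \text{if } k'=B.
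\end{cases}
$$

A move of the second kind *closes* the block.

**Definition 3.** A set $\mathcal C$ of choices is a *certificate* if the following hold.

- (C1) It contains a choice at the initial position.
- (C2) No node over $\mathcal C$ has $z\in\mathbf{BAD}$.
- (C3) Every move from a node over $\mathcal C$ leads to a position at which $\mathcal C$ contains a choice.
- (C4) From every node over $\mathcal C$, some path through nodes over $\mathcal C$ reaches a node with $z\in Z_m$.

**Theorem 1.** For the damage-nonblocking goal, the following are equivalent.

1. There is a successful $2B$-delayed attacker.
2. There is a certificate.
3. For every unbounded schedule $f$, there is a successful $f$-attacker.

*Proof.* Statement 3 clearly implies statement 1.

**From 1 to 2.** Let $A$ be successful and $2B$-delayed. Cut traces after every $B$-th command. Each generated string has a node, given by (2), the number of commands in the open block, the current decision and the current state. Extending the string by an event corresponds to a move. Let $\mathcal C$ consist of the choices of these nodes.

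Every node $(p,\alpha,K,M,z)$ over $\mathcal C$ is itself the node of a generated string. To see this, take a generated string with choice $(p,\alpha)$, and change the recent commands of its trace so as to obtain $K$ and $M$. The position is unchanged. By Lemma 1, the new trace follows $A$ with next decision $\alpha$. By (1), a generated string with this trace reaches $z$.

Conditions (C1) and (C3) are now immediate. Conditions (C2) and (C4) follow from covertness and nonblockingness, respectively.

**From 2 to 3.** Fix a certificate $\mathcal C$ and an unbounded schedule $f$. For each *advice sequence* $\omega=\omega_0\omega_1\cdots$ of decisions we define an attacker $A_\omega$, which maintains a position $p$. After $r$ visible events it takes the decision $\omega_r$ if $(p,\omega_r)\in\mathcal C$. Otherwise it takes a fixed decision that forms a choice of $\mathcal C$ with $p$.

At a position with counter $k$, the attacker also keeps a list $\mathcal M_0,\dots,\mathcal M_k$. The list is reset to the single entry $\{I\}$ when a block starts, and $\mathcal M'$ is appended at each command. Positions are updated as in the moves, with one exception.

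> *Rewinding.* Suppose that, just after a command, the completed blocks are not yet entirely disclosed and $\mathcal M'$ equals a listed $\mathcal M_i$. Then the new position is $(\mathcal K,\mathcal M_i,i)$, and the list is cut back to $\mathcal M_0,\dots,\mathcal M_i$.

The actual trace is cut at the closing moves. Its blocks may therefore contain many more than $B$ commands.

We first check that $A_\omega$ depends only on the view. While the completed blocks are not entirely disclosed, the listed types are distinct. There are at most $B$ types, so the counter cannot reach $B$. Hence a block closes only when all earlier blocks are disclosed. The attacker then knows the set $K$ needed for the closing update. All other updates use only the outline.

Next we check covertness. A rewind preserves (2) and returns to a position already visited. By induction using (C1) and (C3), every generated string has a node over $\mathcal C$. Thus $A_\omega$ is well defined, and by (C2) it is covert for every $\omega$.

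*Claim.* Let $A_\omega$ generate $s$, and let $r\in\mathbb N$. There is an $\omega'$ agreeing with $\omega$ up to index $r$ such that $A_{\omega'}$ generates an extension of $s$ that reaches $Z_m$.

We extend $s$ in stages and stop if $Z_m$ is reached. By (C4), every generated string can be extended, without changing the advice, either to $Z_m$ or through one more visible event. So we may assume that $s$ has more than $r$ visible events. All later advice can then be chosen freely.

By following a path from (C4) up to its first command, we reach $Z_m$ or issue one more command. Since $f$ is unbounded, rewinding eventually stops, and finitely many such extensions close the block. We may therefore assume that $s$ ends at the start of a block, at a node $\nu$.

We now use induction on the length of a shortest path given by (C4) from $\nu$. Let $\rho$ be the part of this path up to and including its first closing move, or the whole path if it has none. It suffices to show that the attacker can be led from $\nu$ to the last node of $\rho$.

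If no type repeats in the list built along $\rho$, we take the decisions of $\rho$ as advice, and no rewind occurs. Otherwise, write the trace of $\rho$ as $t't''t'''$, where the first repetition occurs at the end of $t't''$ and repeats the entry recorded at the end of $t'$. Then $t''$ ends with a command, and

$$\tau\big(\bar t'(\bar t'')^h\big)=\tau(\bar t'\bar t'')\qquad\text{for all }h\ge1. \tag{3}$$

Take the least $h\ge1$ such that the blocks preceding $\nu$ are disclosed at the end of $\bar t'(\bar t'')^h$. By (3), some trace with this outline has the relation $R_{t't''}$. Hence some string with that trace leads from the state of $\nu$ to the state that $\rho$ reaches after $t't''$.

Use the decisions of this trace as advice. The attacker rewinds exactly at the ends of the first $h-1$ copies of $\bar t''$, each time to the position that $\rho$ has after $t'$. Every advised choice therefore occurs in $\rho$, and the advice is followed. After the last copy, the position, $K$, $M$ and $z$ all agree with those of $\rho$ after $t't''$. No further rewind occurs in this block, so the rest of $\rho$ can be followed unchanged. This proves the claim.

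It remains to choose one advice sequence that works for all strings. The argument is in the spirit of the elimination of randomness in [13]. Enumerate $L(P)$ as $s_1,s_2,\dots$, and fix increasing finite prefixes of $\omega$. At stage $i$, extend the prefix far enough to determine whether $s_i$ is generated. If it is, use the claim to extend the prefix so that an extension of $s_i$ reaching $Z_m$ is generated, whatever advice follows. For the limit sequence $\omega$, the attacker $A_\omega$ is covert and damage-nonblocking. ∎

### 4.3 The Damage-Reachable Goal

For this goal the attacker needs only one route to damage, which saves an exponential.

**Theorem 2.** For the damage-reachable goal, a successful $(2\cdot4^N)$-delayed attacker exists if and only if a successful $f$-attacker exists for every unbounded schedule $f$. This can be decided in space polynomial in $N$ and the size of the instance.

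*Proof.* Put $b=4^N$. For a cut trace, let $K_0=\{z_0\}R_t$. Let $K_1$ be the union of these sets over all changes of the commands in the open block. Let $K_2$ be the union over all changes in the recent blocks. Since $K_0\subseteq K_1\subseteq K_2$, there are at most $b$ such triples. The triple after a letter is determined by that letter and the preceding triple. Closing a block replaces $(K_0,K_1,K_2)$ by $(K_0,K_0,K_1)$.

Call $\alpha$ *safe at* $K$ if $\mathbf{BAD}$ cannot be reached from $KU_\alpha$ by at most one visible event permitted by $\alpha$, followed by zero or more unattackable events. A *plan* is a cut trace followed by a final decision $\alpha^*$, subject to two conditions:

- after each prefix, the next decision is safe at the current $K_2$;
- at the end, $K_0U_{\alpha^*}$ meets $Z_m$.

Suppose $A$ is successful and $2b$-delayed. Take the trace and the last decision of a generated string that reaches $Z_m$, and cut the trace after every $b$-th command. By Lemma 1 and (1), all executions considered in the safety condition are generated by $A$. We thus obtain a plan whose completed blocks have $b$ commands each.

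Conversely, take such a plan and an unbounded schedule $f$. In a completed block, consider the $b+1$ triples at its start and after each of its commands, before closing. Two of them coincide. Repeating the factor between them creates no new pair of a triple and a next decision, and it preserves the final triple. The result is therefore still a plan. Working from left to right, lengthen each completed block until all earlier blocks are disclosed at its end.

Let $A$ take the next decision of this plan while its view equals the view of a prefix of the plan, and let it take $\varnothing$ otherwise. By (1), $A$ is damage-reachable.

To check covertness, take any generated string. Consider its longest prefix that is empty or ends in a visible event, and whose view agrees with the plan. The trace of this prefix can differ from the plan only in recent commands, so its state lies in the current $K_2$. The remainder consists of permitted hidden events, at most one permitted visible event, and then unattackable events only. By safety, it avoids $\mathbf{BAD}$.

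Both statements of the theorem are therefore equivalent to the existence of a plan cut after every $b$-th command. Such a plan can be guessed letter by letter while storing a triple and a counter below $b$. Savitch's theorem gives the space bound. ∎

**Corollary 1.** If $d^*$ is finite, then $d^*\le 2\cdot2^{2^{N^2}}$ for the damage-nonblocking goal and $d^*\le2\cdot4^N$ for the damage-reachable goal. The value $d^*\in\mathbb N\cup\{\infty\}$ is computable, and all upper bounds in the table of Section 1 hold.

*Proof.* The bounds on $d^*$ follow from Theorems 1 and 2. Computability then follows from Remark 1.

Conditions (C2)–(C4) are preserved under unions. The greatest set satisfying them is found by starting from all choices and repeatedly deleting those with an offending node. A certificate exists if and only if this set satisfies (C1). The graph has $B^{O(1)}2^{O(|\Sigma|)}$ nodes, and the procedure takes time polynomial in this number and the size of the instance. Finally, $N$ is exponential in general and polynomial when $\Sigma_{c,A}\subseteq\Sigma_o$. ∎

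## 5 Lower Bounds on the Secrecy Period

One construction covers all four cases. The attacker writes out a computation while the plant secretly marks places to be checked. *Loud* marks affect the commands, so the attacker eventually learns them, but too late to change what it wrote. *Quiet* marks are never learned. The addresses are nested counters in the style of Stockmeyer [12].

For a parameter $n$, put $m=2^n$ in the *general case*. Put $m=n$ in the *observable case*, where we shall have $\Sigma_o=\Sigma$. Define the width

$$w=\begin{cases}m&\text{for the damage-reachable goal,}\\ 2^m&\text{for the damage-nonblocking goal.}\end{cases}$$

**Theorem 3.** In each of the four cases, deciding whether $d^*<\infty$ is hard for the class listed in Section 1. Moreover, for all sufficiently large $n$ there is an instance of size polynomial in $n$ with

$$2^{w-2}<d^*<\infty .$$

Both assertions hold for two-state supervisors.

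The proof occupies the rest of this section.

### 5.1 Writing a Computation

Let $\mathcal T$ be a Turing machine with a given input, working on $w$ cells that include two end markers. Assume that all its branches halt. For the damage-reachable goal, $\mathcal T$ is deterministic. For the damage-nonblocking goal, it is alternating with binary branching. Configurations are words of length $w$.

**Rows:** For $0\le i<m$, the *index* $\langle i\rangle$ is a single letter in the observable case. In the general case it consists of $n$ binary digits, least significant first. A *strip* is a word

$$\langle0\rangle y_0\,\langle1\rangle y_1\cdots\langle m-1\rangle y_{m-1},$$

where the $y_i$ are letters. A *tile* is a pair of configuration symbols, called old and new.

For the damage-reachable goal, a *row* is a strip of tiles followed by a separator $\#$. The address of a tile is its index.

For the damage-nonblocking goal, a *numeral* is a strip of bits, representing a number least significant bit first. Bits and index digits are different letters. A row consists of $w$ *cells* followed by $\#$. Cell $c$, for $0\le c<w$, is the numeral of $c$ followed by a tile, and $c$ is the address of that tile.

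**The Writing Game:** In each round an opponent announces a bit, and a writer then writes one letter. Two special letters $g_0,g_1$, the *guesses*, end the game. A transcript is *legal* if the following hold.

- (L1) Its letters form a prefix of a sequence of rows, or a sequence of rows followed by a guess.
- (L2) In each complete row, the new symbols form a successor of the configuration formed by the old symbols. At a universal configuration, the opponent's first bit in the row selects this successor. The first complete row starts from the initial configuration. A guess occurs only directly after a row whose new configuration is accepting.
- (L3) Tiles with the same address in consecutive rows *match*: the new symbol of the first is the old symbol of the second.

Legal transcripts have at most $L$ rounds, for some finite $L$. If $\mathcal T$ accepts, the writer can force a legal transcript ending in a guess. If $\mathcal T$ rejects, the opponent can keep the computation rejecting and thereby force an illegal transcript within $L+1$ rounds.

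### 5.2 Checking a Transcript

A *record* consists of a secret bit, followed by a transcript in which every letter may carry a loud mark and a quiet mark. For the damage-nonblocking goal, the record ends with a *response* $\langle i\rangle$. For the damage-reachable goal there are no loud marks and no response. We write $\lambda$ for the loud marking and $\mu$ for the quiet marking.

A record is *rejected* if one of the following applies, and *accepted* otherwise.

- (T1) A guess differs from the secret, or (L2) fails, or the layout is wrong. The layout is (L1) with the values of indices and numeral bits left free, apart from two requirements. Each strip starts at index $0$ and ends with its first entry of index $m-1$. Each row of cells starts with the all-zero numeral and ends with the first cell whose numeral is all ones.

- (T2) An index is not the successor of the preceding index in its strip. In the general case this is tested at one digit only: there is exactly one quiet mark, it lies on an index digit, and the corresponding digit of the next index in the strip violates the binary increment rule.

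- (T3) There are exactly two quiet marks, they lie on strip entries with equal indices, and the following holds. For the damage-reachable goal, the entries are non-matching tiles in consecutive rows. For the damage-nonblocking goal, they are bits of consecutive numerals of a row that violate the increment rule. This rule says that the two bits differ exactly when all earlier bits of the first numeral are $1$.

- (T4) This test is used only for the damage-nonblocking goal. There are exactly two loud marks, on the first letters of two cells in consecutive rows with non-matching tiles. There are exactly two quiet marks, one on a numeral bit of each of these cells. The two bits are equal, and both their indices equal the response.

**Lemma 2.** One can construct in polynomial time a family of DFAs such that a record is accepted if and only if some member accepts it. In the observable case one DFA suffices. Moreover, omitting $\lambda$ and $i$ for the damage-reachable goal:

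(a) If the transcript is legal and has no wrong guess, then for every $\lambda$ there is an $i$ such that the record is accepted for every $\mu$.

(b) Otherwise, there is a $\lambda$ such that for every $i$ the record is rejected for some $\mu$.

*Proof.* Apart from the equality of indices in (T3) and (T4), all tests can be performed by DFAs of polynomial size. In particular, (L2) needs only the input word and local checks within a row. In the observable case, a DFA can also store the marked indices.

In the general case, take one DFA for each pair $(j,j')$ of digit positions. It replaces equality by agreement in digit $j$ in (T3), and by agreement in digit $j'$ in (T4). It accepts if no test applies. Some member of this family accepts exactly when none of the original tests applies.

For (a), tests (T1)–(T3) never apply. If $\lambda$ selects two cells as in (T4), their addresses differ by (L3). Let $i$ be a bit position at which they differ. For any other $\lambda$, every $i$ will do.

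For (b), suppose (T1) does not apply, and consider the first letter that makes the transcript illegal. If it belongs to an index, (T2) applies for a suitable $\mu$. If it is a numeral bit, (T3) applies for a suitable $\mu$. Otherwise it is a tile violating (L3). For the damage-reachable goal, (T3) detects this. For the damage-nonblocking goal, put the loud marks on the two offending cells. Their numerals are equal, so for each $i$, quiet marks on their bits of index $i$ trigger (T4). ∎

### 5.3 The Closed-Loop System

**Plant:** The *working part* of $G$ first executes a secret event $\kappa_0$ or $\kappa_1$. In the *one-secret version*, only $\kappa_0$ is available. It then executes rounds, each consisting of an opponent bit, a letter, and one event specifying the marks of that letter. No round follows a guess.

For the damage-reachable goal, an event $\mathit{fire}$ is available exactly after a round containing a guess. For the damage-nonblocking goal, the plant may leave the writing phase after any round, and continue with

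$$\mathit{audit}\ \ \mathit{wait}^*\ \ \langle i\rangle\ \ \mathit{fire}\qquad(0\le i<m).$$

The supervisor observes all these events. Their other attributes are as follows.

| Events | Control | Observed by the attacker |
|---|---|---|
| letters, response letters, $\mathit{wait}$, $\mathit{fire}$ | attackable | yes |
| opponent bits, $\mathit{audit}$ | uncontrollable | yes |
| secret events, mark events | uncontrollable | no |

The DFAs of Lemma 2 read these events, other than $\mathit{fire}$. They ignore $\mathit{wait}$ and treat $\mathit{audit}$ as a separator.

**Supervisor:** There are two states, $x_0$ (initial) and $x_1$. The event $\kappa_1$ and the events carrying a loud mark lead to $x_1$. Every other enabled observable event leads to $x_0$. A controllable dummy event, which never occurs in $G$, is enabled only at $x_1$. All other events are enabled at both states, except as specified below. The commands thus reveal the secret and the loud marks, while no view depends on the quiet marks.

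**Damage in the Observable Case:** The supervisor disables $\mathit{fire}$. The automaton $H$ runs the DFA of Lemma 2 and becomes marked exactly when $\mathit{fire}$ follows an accepted record.

**Damage in the General Case:** Add a new initial state to $G$. From it, an event $\mathit{in}$ leads to the working part. For each DFA of Lemma 2, a separate *decoy event* leads from it to a copy of that DFA. These new events are attackable and unobservable to both parties. The supervisor disables $\mathit{in}$ and enables the decoy events.

In the DFA copies, $\mathit{fire}$ is defined exactly at the accepting states and leads to a dead state. In the working part, $\mathit{fire}$ is followed by an uncontrollable, unobservable event $\mathit{boom}$. The automaton $H$ marks the strings containing $\mathit{boom}$. Since the DFAs are complete, the monitor stays nonempty before $\mathit{fire}$. It becomes empty at $\mathit{fire}$ exactly when no DFA accepts.

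In both cases, executions of the working part have the following property.

> (∗) Neither detection nor damage occurs before $\mathit{fire}$. Executing $\mathit{fire}$ on a rejected record reaches $\mathbf{BAD}$. Executing it on an accepted record avoids $\mathbf{BAD}$ and leads to damage.

**Lemma 3.** Suppose $\mathcal T$ accepts. In the one-secret version, $d^*=\infty$. In the two-secret version, if $\mathcal T$ is deterministic and takes at least $d$ steps, then $d^*>d$.

*Proof.* In the general case, the attacker permits $\mathit{in}$ and no decoy event. It then follows the writer's winning strategy, permitting one letter in each round. It guesses correctly, because either there is only one secret or the command following the secret has already been disclosed.

For the damage-reachable goal, it then permits $\mathit{fire}$. For the damage-nonblocking goal, whenever $\mathit{audit}$ occurs, it permits only $\mathit{wait}$ until all loud marks are disclosed. It then writes the response from Lemma 2(a) and permits $\mathit{fire}$.

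Every record on which $\mathit{fire}$ occurs is accepted, and every generated string can be completed through $\mathit{fire}$. By (∗), the attacker is successful. ∎

**Lemma 4.** If $\mathcal T$ rejects, or if there are two secrets, then $d^*\le 3L+5$.

*Proof.* Suppose $A$ is successful with delay $3L+5$. Two commands precede the first round, and each round issues three. Hence nothing is disclosed during the first $L+1$ rounds. Since damage is reachable, $A$ allows the working part to be entered.

For the damage-reachable goal, take a generated damaging string. It remains generated when its quiet marks are changed, at least up to $\mathit{fire}$. By covertness, (∗) and Lemma 2(b), its transcript is legal. The transcript ends in a guess, so $\mathcal T$ accepts, and there must be two secrets. It has at most $L$ rounds, so $\mathit{fire}$ is permitted before any disclosure. The same transcript followed by $\mathit{fire}$ is therefore generated with the other secret. This reaches $\mathbf{BAD}$, a contradiction.

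For the damage-nonblocking goal, $A$ must permit some letter in every round that it reaches. During the first $L+1$ rounds, its decisions depend on neither the secret nor the marks. Selecting one permitted letter in each round therefore gives a strategy for the writer in these rounds.

If $\mathcal T$ rejects, some play of this strategy is illegal. If there are two secrets, any play becomes illegal or ends in a guess that is wrong for one of them. In either case we obtain a secret and a transcript to which Lemma 2(b) applies, and this transcript is generated with every marking.

Choose the loud marking from Lemma 2(b) and any quiet marking, and let $\mathit{audit}$ occur. By nonblockingness, some generated continuation writes a response $i$ and executes $\mathit{fire}$. Now replace the quiet marking by one for which the record with response $i$ is rejected. No view changes, so the resulting string is generated. It reaches $\mathbf{BAD}$, a contradiction. ∎

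*Proof of Theorem 3.* The construction takes time polynomial in $n$, the machine and its input. By Lemmas 3 and 4, the one-secret version has $d^*=\infty$ exactly when $\mathcal T$ accepts. Take $n$ polynomial in the input length.

For the damage-reachable goal, deterministic space $n$ and $2^n$ give PSPACE and EXPSPACE. For the damage-nonblocking goal, alternating space $2^n$ and $2^{2^n}$ give 2EXPTIME and 3EXPTIME. All four classes are closed under complement, which proves hardness.

For the second assertion, let $\mathcal T$ count in binary through all contents of the $w-2$ cells between its end markers, and then accept. It takes at least $2^{w-2}$ steps. By Lemmas 3 and 4, the two-secret version satisfies $2^{w-2}<d^*<\infty$. ∎

**Remark 2.** By the time hierarchy theorem, finiteness of $d^*$ for the damage-nonblocking goal has no polynomial-time reduction to the supervisor existence problem used in [1], which is in EXPTIME. This holds even when $\Sigma_o=\Sigma$, where both attacker synthesis problems of [1] do have such reductions.

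## 6 Discussions and Conclusions

For each instance and each of the two goals, exactly one of two alternatives holds, and we can decide which. Either a computable period of secrecy defeats every covert attacker, or every unbounded disclosure schedule admits a successful one. Example 1 shows that the second alternative can hold for a system that is secure when its commands are never disclosed. Two questions remain open.

**Computing the Period Efficiently:** Corollary 1 decides finiteness with optimal complexity, but it finds the exact value of $d^*$ through the expensive buffers of Remark 1. We have not determined the complexity of computing this value.

**Fixed Alphabets:** The alphabets in Section 5 grow polynomially with $n$. It would be useful to know how few attackable events suffice for each entry of the table.
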